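# Optimal parameter estimation for Ornstein–Uhlenbeck processes generating a large stochastic graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The reserves of $d$ banks follow mean-field Ornstein–Uhlenbeck dynamics. One observes only the graph of pairs whose reserves differ by more than a threshold, with time step $\Delta$ up to a horizon $T$. We prove that the minimax quadratic risk has order $1/(dT)$ for the mean reversion and $(\Delta+d^{-2})/(dT)$ for the volatility. On a fixed horizon, the volatility can thus be estimated at speed $d^{3/2}$, and no faster even in continuous time. We also find exact constants. For the mean reversion, a large graph sampled at high frequency over a long time is as informative as the reserves themselves. For the volatility, when $d^{-2}\ll\Delta\ll1$, it loses an explicit factor given by a theta function.

**Keywords:** stochastic graph process, incomplete information, mean-field model, minimax risk, asymptotic efficiency.

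**MSC 2020:** 62M05; 62C20; 62F12; 05C80.

## 1 Introduction

### 1.1 Statement of the problem

Consider the system

$$dX_t^i=-\frac ad\sum_{j=1}^d(X_t^i-X_t^j)\,dt+\sigma\,dW_t^i,\qquad 1\le i\le d,\tag{1.1}$$

driven by independent Brownian motions. For a known $r>0$, it generates the directed graph

$$Y_t^{ij}=\mathbb 1_{X_t^i-X_t^j>r}.$$

We observe $Y_0,Y_\Delta,\dots,Y_{n\Delta}$, put $T=n\Delta$, and wish to estimate $\vartheta=(a,\sigma)$.

This is the motivating example of Gobet and Matulewicz [GM17], who asked whether the parameters of an Ornstein–Uhlenbeck process can be recovered from the graph that it generates. Their results concern a fixed dimension and a growing horizon. We determine how much the graph reveals as a function of all three quantities $d$, $\Delta$ and $T$.

### 1.2 Interpretation in systemic risk modeling

Equation (1.1) comes from [CFS15]. There $X^i$ is the reserve of bank $i$, and $a$ measures the intensity of interbank lending. For an edge $(i,j)$, we call $i$ the *lender* and $j$ the *borrower*. A noise common to all banks would not affect $Y$, so $\sigma$ is the idiosyncratic volatility.

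A regulator who sees only $Y$ needs to know what is lost by not seeing the reserves, and how often the graph is worth recording. The following theorems answer both questions.

### 1.3 Summary of results

The parameter lies in a non-degenerate compact rectangle $\Theta\subset(0,\infty)^2$, and the graph process is stationary. Infima are taken over all estimators based on the observed graphs.

**Theorem 1.1 (Rates).** *For all $d\ge2$, $0<\Delta\le1$ and $T\ge1$,*

$$\inf_{\hat a}\sup_{\Theta}\mathbb E(\hat a-a)^2\asymp\frac1{dT},\qquad \inf_{\hat\sigma}\sup_{\Theta}\mathbb E(\hat\sigma-\sigma)^2\asymp\frac{\Delta+d^{-2}}{dT},$$

*with constants depending only on $\Theta$ and $r$. The same holds with $\Delta=0$ when $(Y_t)_{0\le t\le T}$ is observed continuously.*

Put $v=\sigma^2/(2a)$. Let $\mu_v$ be the density of $\mathcal N(0,v)$, and let $\bar\mu_v(x)=\sum_{l\in\mathbb Z}\mu_v(x+lr)$. Define

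$$\kappa(v)=\frac1{r^2}\int_0^r\frac{dx}{\bar\mu_v(x)}=\int_0^1\frac{du}{\sum_{l\in\mathbb Z}e^{-2\pi^2l^2v/r^2}\cos(2\pi lu)}.$$

**Theorem 1.2 (Exact constants).** *Let $d\to\infty$ and $\Delta\to0$, with $T\ge1$.*

*(i) If $T\to\infty$, then*
$$\inf_{\hat a}\sup_\Theta\ \frac{dT}{2a}\,\mathbb E(\hat a-a)^2\longrightarrow1.$$

*(ii) If $d^2\Delta\to\infty$, then*
$$\inf_{\hat\sigma}\sup_\Theta\ \frac{2dn}{\kappa(v)\sigma^2}\,\mathbb E(\hat\sigma-\sigma)^2\longrightarrow1.$$

When the reserves are observed, the optimal variances are asymptotically $2a/(dT)$ and $\sigma^2/(2dn)$. The graph therefore loses nothing for $a$, and exactly the factor $\kappa$ for $\sigma$. Jensen's inequality gives $\kappa>1$, but the loss is often small: $\kappa\approx1.0001$ for $r=2\sqrt v$, and $\kappa\approx1.026$ for $r=3\sqrt v$.

The difficulty is that edge counts and crossing counts follow the empirical distribution of the reserves. This distribution fluctuates by $d^{-1/2}$ and changes slowly, so frequent sampling does not average out its effect. We use three constructions.

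- A **tree statistic** counts, with signs, small trees all of whose edges change during one time step. Its coefficients cancel the slow fluctuations to high order.
- A **periodic deformation** of the real line leaves the graph unchanged. This gives the factor $\kappa$.
- An **adapted perturbation of the reserves** changes the threshold but preserves every edge at every time. Its energy is at most of order $d^3T$, which explains the saturation at $\Delta=d^{-2}$.

We do not determine the constant for $\sigma$ when $d^2\Delta$ stays bounded. The estimators are designed to attain the bounds, and we make no claim about their practicality for small $d$.

### 1.4 Related work

The closest work is [GM17]. It proves $L^2$ convergence of occupation times and normalized crossing counts, and recovers the parameters when the drift matrix is diagonal. It gives no lower bounds and does not let the dimension grow. Crossings and partially hidden diffusions were studied earlier in [Flo91, IUY09]. For inference in other dynamic graph models, see [MBLT18, GMPW26]. We know of no earlier result on the dependence on $d$ in the present model.

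For fully observed particle systems, the speeds $\sqrt d$ for drift parameters and $\sqrt{d/\Delta}$ for diffusion parameters are known [Kas90, AHPP23]. For one diffusion rounded to a known grid, the volatility can be estimated with an error of the order of the larger of $\sqrt\Delta$ and the mesh [DJ97, Ros09]. Theorem 1.1 shows that the graph acts like rounding at mesh $1/d$, although no position is observed and the grid, formed by the other banks, is unknown and moving.

Several ideas are borrowed. Cancelling a nuisance with U-statistics is the principle of higher-order influence functions [RLTV08]. Our variance bound is of Kipnis–Varadhan type [KV86], and its use resembles the second-order Boltzmann–Gibbs principle [GJ14]. The deformation argument is an instance of Stein's least favourable submodels [Ste56]. For $a$, we imitate an efficient L-estimator of scale [CGJ67].

**Organisation of the paper.** Section 2 builds a pilot estimator. Section 3 studies the tree statistic and proves the upper bounds. Section 4 proves the lower bounds. The small-time computations are in the appendices.

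### 1.5 Notations and assumptions

We take the $X_0^i$ independent with law $\mathcal N(0,v)$, and independent of the Brownian motions. Then $X^i-X^j=Z^i-Z^j$, where

$$dZ_t^i=-aZ_t^i\,dt+\sigma\,dW_t^i,\qquad Z^i_0=X^i_0.$$

The $Z^i$ are independent and stationary, and we work with them throughout. By scaling, the law of $Y$ depends only on $(a,r/\sigma)$.

Write $\delta=\sqrt\Delta$. A time index $k$ stands for $k\Delta$. The standard Gaussian innovations $\xi_k^i$ are defined by

$$Z^i_{k+1}=e^{-a\Delta}Z^i_k+\sqrt{v(1-e^{-2a\Delta})}\,\xi_k^i.$$

We denote by $N$ the standard normal distribution function, and by $\|\cdot\|_p$ the $L^p$ norm of a random variable. For $f\in L^2(\mathbb R^j)$, put

$$\|f\|_{-1}^2=\int\frac{|\hat f(\omega)|^2}{1+|\omega|^2}\,d\omega.$$

Constants $c,C$ never depend on $d$, $n$, $\Delta$ or $\vartheta\in\Theta$.

## 2 Pair statistics

### 2.1 Preliminary tools

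Let $Z$ consist of $j$ of the processes $Z^i$. Let $\mathcal H_l$ be the orthogonal projection of $L^2(\mu_v^{\otimes j})$ onto the Hermite polynomials of total degree $l$.

**Lemma 2.1.** *(i) For square-integrable functions $f_k$,*

$$\operatorname{Var}\Big(\sum_{k<n}f_k(Z_k)\Big)\le\sum_{k<n}\sum_{l\ge1}\Big(1+\frac2{al\Delta}\Big)\|\mathcal H_lf_k\|_2^2.\tag{2.1}$$

*In particular, $\operatorname{Var}(\frac1n\sum_k f(Z_k))\le C\operatorname{Var}(f(Z_0))/T$, with $C$ independent of $j$.*

*(ii) Let $K_k$ be a square-integrable function of $(Z_k,Z_{k+1})$, and let $f_k(z)=\mathbb E[K_k\mid Z_k=z]$. Then*

$$\operatorname{Var}\Big(\sum_{k<n}K_k\Big)\le C_j\sum_{k<n}\Big(\|K_k\|_2^2+\Delta^{-1}\min\big(\|K_k\|_2^2,\|f_k\|_{-1}^2\big)\Big),$$

*where $\|f_k\|_{-1}=\infty$ if $f_k\notin L^2(\mathbb R^j)$.*

*Proof.* The covariance of terms $k$ and $k'$ in (i) is $\sum_{l\ge1}e^{-al\Delta|k-k'|}\langle\mathcal H_lf_k,\mathcal H_lf_{k'}\rangle$. Now use $\sum_{k\in\mathbb Z}e^{-x|k|}\le1+2/x$.

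For (ii), the variables $K_k-f_k(Z_k)$ are martingale differences. By (i), it remains to bound $S=\sum_{l\ge1}l^{-1}\|\mathcal H_lf_k\|_2^2$. Clearly $S\le\|K_k\|_2^2$.

Put $\psi=\sum_{l\ge1}l^{-1}\mathcal H_lf_k$ and $\mu=\mu_v^{\otimes j}$. Then $\|\psi\|_2^2+\|\nabla\psi\|_2^2\le CS$. Since $\mu+|\nabla\mu|\le C_j\sqrt\mu$,

$$S=\int f_k\,\psi\mu\,dz\le C_j\|f_k\|_{-1}\|\psi\mu\|_{H^1(\mathbb R^j)}\le C_j\|f_k\|_{-1}\sqrt S.\qquad\square$$

### 2.2 Application to parameter inference

**Proposition 2.1.** *For $d\ge2$ and $T\ge1/2$, there is an estimator $\tilde\vartheta\in\Theta$ such that*

$$\mathbb E|\tilde\vartheta-\vartheta|^p\le C_p\,d^{-p/2}\,T^{-1},\qquad p\ge2.\tag{2.2}$$

*Proof.* Let $\ell=\lceil1/(8\Delta)\rceil$, so that $\ell\Delta\in[1/8,1]$ and $n-\ell+1\ge n/2$. For each of $\lfloor d/2\rfloor$ disjoint pairs $(i,j)$, average the vector $(Y_k^{ij},Y_k^{ij}Y_{k+\ell}^{ij})$ over $0\le k\le n-\ell$.

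These averages are independent and bounded. Their variances are at most $C/T$, because functionals separated by time $t$ have correlation at most $e^{-at}$. By Rosenthal's inequality, their mean over the pairs has centered $p$-th moment at most

$$C_p\big((dT)^{-p/2}+d^{1-p}T^{-1}\big)\le C_p\,d^{-p/2}T^{-1}.$$

The first coordinate has expectation $N(-r/\sqrt{2v})$, whose derivative in $v$ is positive. The second has as expectation a bivariate Gaussian quadrant probability. Its derivative in the correlation $e^{-a\ell\Delta}$ is a Gaussian density, and is also positive; compare [GM17, Proposition 2.1]. The map from $\vartheta$ to the two expectations therefore has a Lipschitz inverse, uniformly in $\ell\Delta$. Take a minimum-distance estimator. $\square$

This proves the upper bound for $a$ in Theorem 1.1. It also proves the bound for $\sigma$ whenever $d$ is bounded or $\Delta$ is bounded below.

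## 3 Tree statistic

Fix a small $\varepsilon>0$. Split the vertices into three groups, each of size at least $\varepsilon d$:

- $I_0$, used to compute the pilot $\tilde\vartheta$;
- $I_1$, called the *frame*, used to locate the other vertices;
- $I$, in which we count trees.

The groups are independent. We write $\vartheta'$ for the value of the pilot, and $\sigma',v'$ for the corresponding quantities. In this section and the appendices, constants may depend on $\varepsilon$ and on the functions $\chi,G_\pm$ chosen below.

### 3.1 Definition

**Coefficients.** Put $\mathsf m_l=(2l-1)!!$. Fix a polynomial

$$\chi(x)=\sum_{l=1}^S\gamma_l\frac{x^{2l}}{\mathsf m_l},\qquad\sum_l\gamma_l=0,\qquad\sum_l2l\gamma_l=-1.\tag{3.1}$$

For a standard Gaussian $\xi$, the constraints say that $\mathbb E\chi(\xi)=0$ and $\mathbb E[(\xi^2-1)\chi(\xi)]=-1$. One example is $(\gamma_1,\gamma_2)=(\frac12,-\frac12)$.

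Take the Taylor polynomial of degree 5 of $x_1^{-1}\prod_lx_l^{\gamma_l}$ at $(1,\dots,1)$, and multiply it by $x_1$. Write the result as $\sum_\alpha c_\alpha x^\alpha$, where $\alpha_1\ge1$. Set

$$p_\alpha=\sum_l\alpha_l,\qquad q_\alpha=1+\sum_l(2l-1)\alpha_l,\qquad P(\lambda,\beta)=\sum_\alpha c_\alpha\lambda^{p_\alpha}\beta^{q_\alpha}.$$

Since $\beta\prod_l(\lambda\beta^{2l-1})^{\gamma_l}=1$, we have

$$P(\lambda,\beta)=1+O\big((|\lambda-1|+|\beta-1|)^6\big)\ \text{ near }(1,1),\qquad\sum_\alpha c_\alpha\alpha_l=\gamma_l.\tag{3.2}$$

**Trees.** The tree $\mathcal T_\alpha$ has a central borrower joined to $p_\alpha$ lenders. For each $l$, exactly $\alpha_l$ of these lenders carry $2l-1$ further borrowers as leaves. It has $q_\alpha$ borrowers, $m=p_\alpha+q_\alpha$ vertices, and an even number of edges.

We root the tree in two ways, indexed by $\tau\in\{+,-\}$, and give each vertex an offset $o_i$.

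- For $\tau=+$, the root is a fixed lender. Lenders have offset $0$ and borrowers have offset $-r$.
- For $\tau=-$, the root is the central borrower. Lenders have offset $r$ and borrowers have offset $0$.

Define

$$M_{\alpha,\tau}(x,\vartheta)=\prod_l\mathsf m_l^{\alpha_l}\prod_{i\in\mathcal T_\alpha}\sigma\mu_v(x+o_i).$$

**Weights.** Fix $R_0>0$ and smooth functions $G_\pm(y,y',v)$ that vanish when $y,y'\ge R_0$ and when $y,y'\le-R_0$, for all $v$ allowed by $\Theta$. Choose $R$ such that $(R-r)\sqrt{v'/v}\ge R_0+1$ for all allowed $v,v'$.

Let $F_k$ be the empirical distribution function of the frame at time $k$. Let $Q$ be the function $\sqrt{v'}N^{-1}$, truncated to $[-R-r,R+r]$. Put

$$y_k^\pm(x)=Q(F_k(x\pm r)),\qquad\hat x_k=\frac{y_k^-+y_k^+}2,$$

$$w_{\tau,k}=G_\tau(y_k^-,y_k^+,v'),\qquad V_{\alpha,\tau,k}=\frac{c_\alpha\,w_{\tau,k}}{M_{\alpha,\tau}(\hat x_k,\vartheta')}.$$

These functions of $x$ are uniformly bounded. Their values at $Z_k^i$, for $i\in I$, are observed, because almost surely

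$$F_k(Z_k^i-r)=\frac1{|I_1|}\sum_{f\in I_1}Y_k^{if},\qquad F_k(Z_k^i+r)=1-\frac1{|I_1|}\sum_{f\in I_1}Y_k^{fi}.$$

The statistic will measure, in units of $\sigma$, the length

$$L_k=\int(w_{+,k}+w_{-,k})(x)\,dx.$$

**Definition 3.1.** *For an injective labelling of $\mathcal T_\alpha$ by elements of $I$, put*

$$h_{\alpha,\tau,k}=\delta^{1-m}\,V_{\alpha,\tau,k}(Z_k^{\rm root})\prod_{(i,j)}(Y_{k+1}^{ij}-Y_k^{ij}),$$

*where the product runs over the edges of the tree, directed from lender to borrower. Let $U_k$ be the sum over $(\alpha,\tau)$ of the average of $h_{\alpha,\tau,k}$ over all such labellings.*

*With the pilot frozen at $\vartheta'$, define the known function $B(\vartheta,\vartheta')=\mathbb E_\vartheta[U_0-L_0/\sigma]$. The tree statistic is*

$$\mathrm{TS}_n=\frac1n\sum_{k<n}U_k-B(\tilde\vartheta,\tilde\vartheta).$$

### 3.2 $L^2$ convergence

The weights approximate the smooth deterministic functions

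$$w^0_\tau(x)=G_\tau(x-r,x+r,v),\qquad V^0_{\alpha,\tau}(x)=\frac{c_\alpha w^0_\tau(x)}{M_{\alpha,\tau}(x,\vartheta)},$$

which are supported in $[-R,R]$. Set

$$g(z)=w^0_+(z)+w^0_-(z-r),\qquad\Gamma_k^i=\frac{g(Z_k^i)}{\sigma\mu_v(Z_k^i)}\,\chi(\xi_k^i).$$

The $\Gamma_k^i$ are orthogonal. Their average $\bar\Gamma$ over $i\in I$ and $k<n$ therefore satisfies

$$\mathbb E\bar\Gamma^2=\frac{\mathbb E\chi(\xi)^2}{n|I|\sigma^2}\int\frac{g^2}{\mu_v}.\tag{3.3}$$

**Theorem 3.1.** *There are $d_0$ and $\Delta_0>0$ such that, for $d\ge d_0$, $d^{-2}\le\Delta\le\Delta_0$ and $T\ge1/2$,*

$$\mathbb E\Big(\mathrm{TS}_n-\frac1{n\sigma}\sum_{k<n}L_k-\bar\Gamma\Big)^2\le\frac C{dn}\Big(\Delta+\frac1{d\sqrt\Delta}\Big).$$

*Proof.* Let $\mathcal G$ be generated by the paths in $I_0\cup I_1$, and put $b_k=\mathbb E[U_k\mid\mathcal G]-L_k/\sigma$. The variable to be bounded is $E_1+E_2+E_3$, where

$$E_1=\frac1n\sum_k\big(U_k-\mathbb E[U_k\mid\mathcal G]\big)-\bar\Gamma,$$

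$$E_2=\frac1n\sum_kb_k-B(\vartheta,\tilde\vartheta),\qquad E_3=B(\vartheta,\tilde\vartheta)-B(\tilde\vartheta,\tilde\vartheta).$$

*Step 1: the weights.* Put

$$e_k=\sup_x|F_k(x)-N(x/\sqrt v)|+|\vartheta'-\vartheta|,\qquad\bar e=d^{-1/2}+|\vartheta'-\vartheta|.$$

Given the pilot, the Dvoretzky–Kiefer–Wolfowitz inequality yields $\|e_k\|_p\le C_p\bar e$. Unconditionally, (2.2) then gives $\|e_k\|_p\le C_pd^{-1/2}$.

Call $k$ *good* if $Q(F_k(R-r))\ge R_0$ and $Q(F_k(r-R))\le-R_0$. This condition does not involve $\vartheta$. By the choice of $R$, it fails with probability at most $Ce^{-cd}$.

At a good time, the weights vanish outside $[-R,R]$. The function $Q$ is Lipschitz jointly in its argument and in $v'$. Hence, for $|x|\le R$,

$$|\hat x_k(x)-x|+|V_{\alpha,\tau,k}(x)-V^0_{\alpha,\tau}(x)|\le Ce_k.\tag{3.4}$$

Let $\lambda$ and $\beta$ be the values of $\sigma\mu_v(x+o)/(\sigma'\mu_{v'}(\hat x_k+o))$ for the lender offset and the borrower offset respectively. They do not depend on $\alpha$, and on $[-R,R]$,

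$$V_{\alpha,\tau,k}\,M_{\alpha,\tau}(\cdot,\vartheta)=c_\alpha w_{\tau,k}\lambda^{p_\alpha}\beta^{q_\alpha},\qquad|\lambda-1|+|\beta-1|\le Ce_k.\tag{3.5}$$

At bad times we use crude bounds. Since $\delta\ge1/d$, all kernels are bounded by $Cd^{C}$. So is the $\vartheta$-gradient of $\mathbb E[U_k\mid\mathcal G]$, because the score of $(Z_k^i,Z_{k+1}^i)$ is bounded in $L^2$. Also $|L_k|\le C(r+\max_{f\in I_1}|Z_k^f|)$. Bad times thus contribute $O(e^{-cd})$ to every one-step moment below.

*Step 2: the terms $E_2$ and $E_3$.* At a good time, Lemma A.1 and (3.5) give

$$b_k=\frac1\sigma\sum_\tau\int w_{\tau,k}\,\big(P(\lambda,\beta)-1\big)\,dx+\sum_{\alpha,\tau}\int V_{\alpha,\tau,k}\,\mathcal R_{\alpha,\tau}\,dx,$$

where $\mathcal R_{\alpha,\tau}$ is deterministic and $|\mathcal R_{\alpha,\tau}|+|\nabla_\vartheta\mathcal R_{\alpha,\tau}|\le C\Delta$. Let $b^0=\sum_{\alpha,\tau}\int V^0_{\alpha,\tau}\mathcal R_{\alpha,\tau}$. By (3.2), (3.4) and (3.5),

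$$|b_k-b^0|\le C(e_k^6+\Delta e_k),\qquad|\nabla_\vartheta b_k|\le C(e_k^5+\Delta).$$

The gradient is taken with the pilot and the frame positions fixed.

Given the pilot, $b_k$ therefore has standard deviation at most $C(\bar e^6+\Delta\bar e)$. Lemma 2.1(i), applied to the frame, shows that

$$\mathbb EE_2^2\le C\,(d^{-6}+\Delta^2/d)/T.\tag{3.6}$$

Next, $\nabla_\vartheta B$ equals $\mathbb E\nabla_\vartheta b_0$ plus the covariance of $b_0$ with the score of the initial frame positions. That score has $L^2$ norm at most $C\sqrt d$. Since $\sqrt d\,\bar e\ge1$, integration along the segment from $\vartheta'$ to $\vartheta$ gives

$$|E_3|\le C\,|\vartheta'-\vartheta|\,\sqrt d\,(\bar e^6+\Delta\bar e).$$

By (2.2), $E_3$ also satisfies (3.6). The right side of (3.6) is at most $C(d^{-3}+\Delta)/(dn)$.

*Step 3: the term $E_1$.* Work conditionally on $\mathcal G$. For $j=p+q\ge1$, define a function of $j$ paths by

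$$K_k^{p,q}=\sum_{\alpha,\tau}\sum_J\mathbb E[h_{\alpha,\tau,k}\mid Z^i,\ i\in J].\tag{3.7}$$

Here $J$ runs over the sets of $p$ lenders and $q$ borrowers of $\mathcal T_\alpha$, listed with lenders first. Let $\bar K^{p,q}$ be the average over $k$.

Hoeffding's decomposition writes $E_1+\bar\Gamma$ as a finite sum of degenerate U-statistics. Their kernels are the $\bar K^{p,q}$, centered in each variable. A term of order $j$ has variance at most $Cd^{-j}\operatorname{Var}(\bar K^{p,q})$.

For $j\ge2$, Lemmas 2.1(ii) and B.1(i) bound its unconditional second moment by

$$\frac{C\delta^{1-j}}{d^jn}\Big(1+\frac{\mathbb Ee_0^6}{\Delta}\Big)\le\frac{C}{dn}\,(d\delta)^{1-j}\le\frac C{dn}\cdot\frac1{d\delta}.$$

From the terms of order one we subtract $\bar\Gamma$. Since $\mathbb E[\Gamma_k^i\mid Z_k^i]=0$, Lemmas 2.1(ii) and B.1(ii) bound the second moment of the difference by

$$\frac C{dn}\,\mathbb E\Big(e_0^2+\Delta+\frac{e_0^6}\Delta\Big)\le\frac C{dn}\Big(\frac1d+\Delta\Big).$$

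Adding these bounds, and the exponentially small contribution of bad times, proves the theorem. $\square$

### 3.3 Application to parameter inference

**Two reductions.** If $\Delta<d^{-2}$, keep one observation in every $\lceil d^{-2}/\Delta\rceil$. The new step lies in $[d^{-2},2d^{-2}]$, and the horizon decreases by at most $2d^{-2}$. Continuous observations are sampled at step $d^{-2}$. In view of Proposition 2.1, we may therefore assume the hypotheses of Theorem 3.1.

We shall estimate $t(\vartheta)=r/\sigma$ or $t(\vartheta)=(2a)^{-1/2}$. Given an estimator $\hat t$, project it onto the set of points of $t(\Theta)$ within $d^{-1/4}$ of $t(\tilde\vartheta)$, and solve for the parameter. By (2.2) with $p=16$, this interval contains $t(\vartheta)$ except with probability $C/(d^4T)$. The mean value theorem gives

$$\mathbb E(\hat\sigma-\sigma)^2\le(1+Cd^{-1/4})\,\frac{\sigma^4}{r^2}\,\mathbb E(\hat t-t)^2+\frac C{d^4T}.\tag{3.8}$$

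The same holds for $\hat a$, with $8a^3$ in place of $\sigma^4/r^2$.

**For the volatility.** Let $R_0>r+1$. Let $0\le\phi\le1$ be smooth, supported in $[-R_0,R_0]$, and equal to $1$ on $[1-R_0,R_0-1]$. Define

$$g_v(x)=\frac{(\phi\mu_v)(x)}{\sum_{l\in\mathbb Z}(\phi\mu_v)(x+lr)},\qquad H_v(x)=\sum_{l\ge0}g_v(x-lr).$$

Then $H_v=0$ on $(-\infty,-R_0]$, $H_v=1$ on $[R_0,\infty)$, and $H_v(x)-H_v(x-r)=g_v(x)$. Choose

$$G_+=\tfrac12\Big[H_v\big(\tfrac{y+y'}2\big)-H_v(y)\Big],\qquad G_-=\tfrac12\Big[H_v(y')-H_v\big(\tfrac{y+y'}2\big)\Big].$$

This gives $g=g_v$. The function $A=H_{v'}\circ Q\circ F_k$ equals $0$ near $-\infty$ and $1$ near $+\infty$. Hence, **for every configuration of the frame**,

$$L_k=\frac12\int\big(A(x+r)-A(x-r)\big)\,dx=r.$$

Take $\hat t=\mathrm{TS}_n$. Theorem 3.1, (3.3) and (3.8) give risk at most $C/(dn)=C\Delta/(dT)$. This completes the upper bounds in Theorem 1.1.

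If $\Delta\to0$ and $d^2\Delta\to\infty$, the same results give, uniformly on $\Theta$,

$$dn\,\mathbb E(\hat\sigma-\sigma)^2\le\sigma^2\,\frac d{|I|}\,\mathbb E\chi(\xi)^2\,\frac1{r^2}\int\frac{g_v^2}{\mu_v}+o(1).$$

The ratio $d/|I|$ can be made arbitrarily close to $1$. Also, uniformly in $v$,

$$\int\frac{g_v^2}{\mu_v}\le\int_0^r\frac{dx}{\sum_l(\phi\mu_v)(x+lr)}\longrightarrow r^2\kappa(v)\qquad(R_0\to\infty).$$

Finally, let $\mathsf h_l$ be the orthonormal Hermite polynomials. The sum $s_S=\sum_{l=2}^S\mathsf h_{2l}(0)^2=\sum_{l=2}^S\binom{2l}l4^{-l}$ diverges. The polynomial

$$\chi(x)=\frac{1-x^2}2-\frac1{2s_S}\sum_{l=2}^S\mathsf h_{2l}(0)\,\mathsf h_{2l}(x)$$

is even, vanishes at $0$, and satisfies (3.1). Moreover, $\mathbb E\chi(\xi)^2=\frac12+\frac1{4s_S}\to\frac12$. This proves the upper bound in Theorem 1.2(ii).

**For the mean reversion.** Now put almost all vertices in the frame. Let $\psi$ be a smooth compactly supported probability density. Choose $G_+=\psi(y'/\sqrt v)$ and $G_-=0$, with $R_0$ large enough.

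Put $\Psi=\psi\circ N^{-1}$, which is smooth on $[0,1]$, and $F_k^*(x)=F_k(\sqrt v\,x)$. Then

$$L_k/\sigma=(2a)^{-1/2}L_k^*,\qquad L_k^*=\int\Psi(F_k^*(x))\,dx.$$

Taylor's formula gives

$$L_k^*=1+\frac1{|I_1|}\sum_{f\in I_1}\iota(Z_k^f/\sqrt v)+O\Big(\int(F_k^*-N)^2dx\Big),$$

where $\iota$ is centered under $\mu_1$ and $\iota'=-\psi'/\mu_1$. The remainder has $L^2$ norm at most $Cd^{-1}\int\sqrt{N(1-N)}\,dx\le C/d$. In particular, the known number $c_d=\mathbb EL_0^*$ tends to $1$.

Take $\hat t=\mathrm{TS}_n/c_d$. Theorem 3.1 and (3.3) show that $\mathrm{TS}_n-\sum_kL_k/(n\sigma)$ has second moment $o(1/(dT))$. Apply (2.1) to the linear term and to the remainder in $L_k^*$. We obtain

$$dT\,\mathbb E(\hat t-t)^2\le\frac1{2a}\cdot\frac d{|I_1|}\cdot\frac2a\sum_{l\ge1}\frac{\|\mathcal H_l\iota\|_2^2}l+o(1),$$

with Hermite projections taken under $\mu_1$.

Let $\psi$ be $\mu_1$ multiplied by an increasingly wide smooth cutoff, and normalized. Then $\iota'\to z$ in $L^2(\mu_1)$, so $\iota\to(z^2-1)/2$ by the Gaussian Poincaré inequality. The sum above tends to $1/4$. Multiplying by $8a^3$ gives the limit $2a$, which proves the upper bound in Theorem 1.2(i).

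## 4 Lower bounds

The notation introduced in Section 3 is not used here.

### 4.1 Fisher information of the sampled graph

**Proposition 4.1.** *For fixed $a$, the Fisher information for $\sigma$ in the sampled graphs is at most $2d(n+1)/\sigma^2$. As $\Delta\to0$ with $T\ge1$, it is at most*

$$\frac{2dn}{\kappa(v)\sigma^2}\,(1+o(1)),$$

*uniformly in $d$ and $\vartheta$.*

*Proof.* Let $h$ be smooth with $h(x+r)=h(x)+r$, and put $\phi_\epsilon=\mathrm{id}+\epsilon h$. For small $\epsilon$, this map is increasing, and

$$x-y>r\iff\phi_\epsilon(x)-\phi_\epsilon(y)>(1+\epsilon)r.$$

Let $p$ be the Gaussian density of $(Z_k^i)_{i\le d,\,0\le k\le n}$, with covariance matrix $\Sigma$. Let $D$ be the set of configurations producing a given sequence of graphs at threshold $r$. At threshold $(1+\epsilon)r$, this sequence has probability

$$\int_Dp(\phi_\epsilon(z))\prod_{i,k}\phi_\epsilon'(z_k^i)\,dz,$$

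where $\phi_\epsilon$ acts coordinatewise. The derivative at $\epsilon=0$ is $\mathbb E[\mathbb 1_D\,\mathcal S]$, with

$$\mathcal S=\sum_{i,k}h'(Z_k^i)-h(Z)^*\Sigma^{-1}Z.$$

Multiplying $r$ by $1+\epsilon$ has the same effect as dividing $\sigma$ by $1+\epsilon$. By Jensen's inequality, the information is thus at most $\mathbb E\mathcal S^2/\sigma^2$. Gaussian integration by parts gives

$$\mathbb E\mathcal S^2=\sum_{i,k}\mathbb Eh'(Z_k^i)^2+\mathbb E\big[h(Z)^*\Sigma^{-1}h(Z)\big].$$

By the autoregressive structure,

$$\frac{\mathbb E\mathcal S^2}d=(n+1)\int h'^2\mu_v+\frac1v\int h^2\mu_v+n\,\frac{\mathbb E\big(h(Z^1_\Delta)-e^{-a\Delta}h(Z^1_0)\big)^2}{v(1-e^{-2a\Delta})}.$$

For $h(x)=x$, this equals $2(n+1)$. In general, $h'$ and $h''$ are bounded, so the last fraction tends to $\int h'^2\mu_v$ as $\Delta\to0$.

Choose $h(0)=0$ and $h'=1/(r\kappa(v)\bar\mu_v)$. Then $\int_0^rh'=r$ and $\int h'^2\mu_v=1/\kappa(v)$. All the bounds are uniform on $\Theta$. $\square$

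For fixed $\sigma$, the information for $a$ is at most that of the continuous paths of $Z$, which is $d\big(\frac T{2a}+\frac1{2a^2}\big)$.

The van Trees inequality [GL95] bounds the Bayes quadratic risk below by $1/(\bar{\mathcal I}+\mathcal J)$. Here the prior is a smooth density vanishing at the ends of an interval, $\mathcal J$ is its Fisher information, and $\bar{\mathcal I}$ is the prior mean of the information in the data.

A fixed prior gives the lower bounds $c/(dT)$ for $a$ and $c\Delta/(dT)$ for $\sigma$. Passing to the limit with a fixed prior, and then shrinking its support, gives both lower bounds in Theorem 1.2. That theorem is now proved.

### 4.2 Continuous observation

It remains to prove the lower bound $c/(d^3T)$. Extend $Z$ to a stationary process on $\mathbb R$.

**Proposition 4.2.** *There is an adapted, locally absolutely continuous process $q$ in $\mathbb R^d$ such that, for all $t,i,j$,*

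$$Z_t^i-Z_t^j>r\ \Rightarrow\ q_t^i-q_t^j\ge r,\qquad Z_t^i-Z_t^j\le r\ \Rightarrow\ q_t^i-q_t^j\le r,\tag{4.1}$$

*and $\mathbb E(|q_t|^2+|\dot q_t|^2)\le Cd^3$ for almost every $t$.*

*Proof. Step 1: gaps on a circle.* For $x\in\mathbb R^d$ and $k\in\mathbb Z$, define

$$y_k(x)=\min\Big\{z:\sum_i\lfloor(z-x_i)/r\rfloor\ge k\Big\}.$$

This lists the points $x_i+lr$ in nondecreasing order, with multiplicities. Writing $\bar x$ for the mean of the coordinates, we have

$$y_{k+d}=y_k+r,\qquad|y_k-\bar x-kr/d|\le2r.\tag{4.2}$$

Each $y_k$ is nondecreasing in every coordinate and commutes with common translations. It is therefore 1-Lipschitz.

Write $y_k(t)=y_k(Z_t)$ and $g_k=y_k-y_{k-1}$. Then

$$\|g_k(t)-g_k(s)\|_p\le C_p|t-s|^{1/2}.\tag{4.3}$$

This follows from the Maurey–Pisier rotation argument [Pis86]. The pair $(Z_s,Z_t)$ has the law of $(Z,Z\cos u+Z'\sin u)$, where $Z'$ is an independent copy and $\cos u=e^{-a|t-s|}$. Along the rotation, position and velocity are independent Gaussian vectors. The derivative of a 2-Lipschitz function along it thus has $L^p$ norm at most $C_p$, in any dimension.

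Divide $\{1,\dots,d\}$ into $B\asymp d$ consecutive blocks, each of 40 to 79 indices. If $d<40$, use one block. Let $M^b_t=\max_{k\in b}g_k(t)$. We claim that

$$\sum_b\mathbb E(dM_t^b)^{-32}\le Cd.\tag{4.4}$$

For $d<40$, use $M^b_t\ge r/d$. Otherwise, $79M_t^b$ is at least the distance from the first point of the block to its 40th successor. The variables $Z_t^i\bmod r$ are independent with bounded density. For a fixed bank, that distance is therefore at most $s$ with probability at most $(Cds)^{40}$. Integrating and summing over banks proves (4.4).

*Step 2: a clock for each block.* Fix a block. Let $g(t)$ be its vector of gaps, with the maximum norm, and write $M_t=M_t^b$. Put $\tau=d^{-2}$ and

$$A_t=\int_{t-\tau}^t\frac{|g(t)-g(s)|^8}{(t-s)^4}\,ds.$$

By (4.3), $\|A_t\|_4\le C\tau$. The Garsia–Rodemich–Rumsey inequality [GRR70] gives, for $0\le t-s\le\tau$,

$$|g(t)-g(s)|^8\le C(t-s)^2\iint_{[s,t]^2}\frac{|g(u)-g(u')|^8}{|u-u'|^4}\,du\,du'\le C_0\tau^2\int_s^tA_u\,du.$$

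Define the adapted rate

$$\lambda_t=\tau^{-1}+2^9C_0\tau^2A_tM_t^{-8}.$$

By Cauchy–Schwarz and (4.4),

$$\sum_b\mathbb E(\lambda_t^b)^2\le Cd^5.\tag{4.5}$$

In particular, $\lambda$ is almost surely locally integrable. For $s\le t$, it has the pathwise property

$$M_s>0,\quad\int_s^t\lambda_u\,du\le1\quad\Longrightarrow\quad|g(t)-g(s)|<M_s.\tag{4.6}$$

Indeed, the hypothesis gives $t-s\le\tau$. Suppose that $|g(\cdot)-g(s)|$ first reaches $M_s$ at a time $t'\le t$. Then $M\le2M_s$ on $[s,t']$, and

$$\int_s^{t'}\lambda_u\,du\ge2M_s^{-8}\,C_0\tau^2\int_s^{t'}A_u\,du\ge2,$$

a contradiction.

*Step 3: mass carried by open gaps.* Let $\ell(s)$ be the first index of a largest gap in the block at time $s$. Set

$$\pi_k(t)=\int_{-\infty}^t\mathbb 1_{\int_s^t\lambda\le1}\,\mathbb 1_{\ell(s)=k}\,\lambda_s\,ds.$$

This is a moving average over one unit of clock time. It is thus an adapted, absolutely continuous probability vector on the block, and $\sum_k|\dot\pi_k|\le2\lambda$. Since $M_s>0$ for almost every $s$, (4.6) shows that $\pi_k(t)=0$ whenever $g_k(t)=0$.

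Combining the blocks, define $z_k(t)$ for $k\in\mathbb Z$ by

$$z_0=0,\qquad z_k-z_{k-1}=\frac rB\,\pi_k\quad(1\le k\le d),\qquad z_{k+d}=z_k+r.$$

The sequence $z_k$ is nondecreasing, and $y_k=y_l$ implies $z_k=z_l$. We may therefore define

$$q_t^i=z_k(t)\quad\text{whenever }Z_t^i=y_k(t).$$

If $Z^i=y_k$ and $Z^j=y_l$, comparing the indices $k$ and $l+d$ proves (4.1).

*Step 4: regularity and energy.* A bounded time interval is covered by finitely many of the closed sets $\{t:Z_t^i=y_k(t)\}$. Hence $q^i$ is continuous. Its range over any subinterval is covered by the ranges of the corresponding $z_k$. Its increment is therefore at most the sum of their variations, so $q^i$ is absolutely continuous. Moreover, $\dot q^i=\dot z_k$ almost everywhere on the $k$-th set.

For almost every $t$, the map $i\mapsto k\bmod d$ is a bijection. Each block carries constant total mass, so $|\dot z_k|\le2r\lambda^b/B$ for $k\in b$. By (4.5),

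$$\mathbb E|\dot q_t|^2\le Cd^{-2}\sum_b\mathbb E(\lambda_t^b)^2\le Cd^3.$$

Finally, $|z_k-kr/d|\le r$. With (4.2), this gives $|q_t^i|\le|Z_t^i-\bar Z_t|+3r$, so $\mathbb E|q_t|^2\le Cd$. $\square$

**Theorem 4.1.** *Let $\mathbb Q_{a,\sigma}$ be the law of $(Y_t)_{0\le t\le T}$. For $\vartheta\in\Theta$, $T\ge1$ and $\epsilon>0$,*

$$\mathrm{KL}\big(\mathbb Q_{a,\sigma}\,\big\|\,\mathbb Q_{a,\sigma/(1+\epsilon)}\big)\le C\epsilon^2d^3T.$$

*Proof.* On $[-1,T]$, put $c_t=\min(1,1+t)$ and $\tilde Z=Z+\epsilon cq$. By (4.1), for every $t\ge0$, the graph of $\tilde Z_t$ at threshold $(1+\epsilon)r$ is exactly $Y_t$.

The graph of $Z$ at this larger threshold has law $\mathbb Q_{a,\sigma/(1+\epsilon)}$. The divergence in the statement is therefore at most that of the law of $\tilde Z$ from the law of $Z$.

We have $\tilde Z_{-1}=Z_{-1}$ and

$$d\tilde Z_t=-a\tilde Z_t\,dt+\sigma(dW_t+u_t\,dt),\qquad u=\frac\epsilon\sigma\big((cq)'+acq\big).$$

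For adapted $u$, the relative entropy of the law of $W+\int u\,dt$ with respect to Wiener measure is at most $\frac12\mathbb E\int|u|^2dt$ [Leh13, Proposition 1]. Apply this conditionally on $Z_{-1}$, and use Proposition 4.2. $\square$

Take $\epsilon=c(d^3T)^{-1/2}$, with $c$ small enough that both parameters can be chosen in $\Theta$ and the divergence is at most $1/2$. By Pinsker's inequality, the two laws are at total variation distance at most $1/2$. Le Cam's two-point bound gives risk at least $c'/(d^3T)$ for continuous observation, and hence for every $\Delta$. This completes the proof of Theorem 1.1.

## A Expectation of tree crossings in small time

Fix a rooted tree with $m$ vertices, and consider one time step. Introduce the coordinates

$$Z_0^i=z_i=x+o_i+\delta\zeta_i,\qquad Z_\Delta^i-Z_0^i=\delta\eta_i,\qquad\zeta_{\rm root}=0.$$

The product of the edge increments becomes

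$$\Pi(\zeta,\eta)=\prod_{(i,j)}\big(\mathbb 1_{\zeta_i+\eta_i>\zeta_j+\eta_j}-\mathbb 1_{\zeta_i>\zeta_j}\big).$$

The density of $(x,\zeta,\eta)$ is $\delta^{m-1}\rho_\delta$, where

$$\rho_\delta=\prod_i\mu_v(z_i)\,\mu_{s^2}(\eta_i+\delta bz_i),\qquad s^2=\frac{v(1-e^{-2a\delta^2})}{\delta^2},\qquad b=\frac{1-e^{-a\delta^2}}{\delta^2}.$$

Both $s$ and $b$ extend to smooth even functions of $\delta$, with $s=\sigma$ at $\delta=0$. We use three facts.

**Domination.** Since the tree is connected, $\Pi\ne0$ implies $|\zeta|\le C|\eta|$. Also $\eta_i=s\xi_i-\delta bz_i$. For $|x|\le R$ and small $|\delta|$, it follows that

$$\Pi\ne0\quad\Longrightarrow\quad|\zeta|+|\eta|\le C(1+|\xi|).\tag{A.1}$$

On this set, $\rho_\delta$ and its derivatives of order at most three in $(x,\vartheta,\delta)$ are bounded by $Ce^{-c(|\zeta|^2+|\eta|^2)}$. The same holds for $\rho^J_\delta$, defined by omitting the factors $\mu_v(z_i)$ with $i\in J$.

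**Symmetry.** The change $(\delta,\zeta,\eta)\mapsto(-\delta,-\zeta,-\eta)$ preserves $\rho_\delta$ and $\rho_\delta^J$. It preserves $\Pi$ almost everywhere, because the number of edges is even.

**Integration.** The edge differences $\zeta_i-\zeta_j$ are coordinates with Jacobian one. Hence

$$\int\Pi\,d\zeta=\prod_{(i,j)}(\eta_i-\eta_j).$$

Let the $\eta_i$ be independent with law $\mathcal N(0,\sigma^2)$. Expand this product by assigning each edge to one endpoint, and condition on one variable $\eta_i$. A term survives only if every other vertex receives an even number of edges. Then vertex $i$ does too.

In a tree, such an assignment is unique, as one sees by removing leaves. Here it assigns every edge to its lender. Therefore

$$\mathbb E\Big[\int\Pi\,d\zeta\ \Big|\ \eta_i\Big]=\sigma^{m-1}\prod_l\mathsf m_l^{\alpha_l}\times\begin{cases}(\eta_i/\sigma)^{2l}/\mathsf m_l,&i\text{ a lender of degree }2l,\\1,&i\text{ a borrower.}\end{cases}\tag{A.2}$$

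**Lemma A.1.** *For $|x|\le R$ and small $\Delta$,*

$$\delta^{1-m}\mu_v(x)\,\mathbb E[\Pi\mid Z_0^{\rm root}=x]=\sigma^{-1}M_{\alpha,\tau}(x,\vartheta)+\mathcal R_{\alpha,\tau}(x,\vartheta),$$

*where $|\mathcal R_{\alpha,\tau}|+|\nabla_\vartheta\mathcal R_{\alpha,\tau}|\le C\Delta$.*

*Proof.* The left side is $\int\Pi\rho_\delta\,d\zeta\,d\eta$. It is even in $\delta$ and has bounded derivatives up to order three in $(\vartheta,\delta)$. By (A.2), its value at $\delta=0$ is $M_{\alpha,\tau}/\sigma$. $\square$

## B Projections of the tree kernels

Condition on $\mathcal G$, fix a good time $k$, and omit it from the notation. For the kernel (3.7), let $f^{p,q}(z)$ be the conditional expectation of $K^{p,q}$ given that its $j=p+q$ paths start the step at $z\in\mathbb R^j$.

**Lemma B.1.** *For small $\Delta$, the following hold.*

*(i) For every $j\ge1$,*
$$\|K^{p,q}\|_2^2\le C\delta^{1-j},\qquad\|f^{p,q}\|_{-1}^2\le C\delta^{1-j}(\Delta+e^6).$$

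*(ii) For $j=1$,*
$$\|f^{p,q}\|_{-1}\le C(e^3+\delta e+\Delta),\qquad\|K^{1,0}+K^{0,1}-\Gamma\|_2\le C(e+\delta).$$

*Proof. Step 1: $L^2$ bounds.* Consider one term $h$ of (3.7), with any bounded weight $V$ supported in $[-R,R]$. Let $\mathcal L$ be the segment $\{x\mathbf 1+o_J:|x|\le R\}$ in $\mathbb R^j$.

Given $z_J$ and all the innovations, (A.1) confines each remaining position to an interval of length $C\delta(1+|\xi|)$. Thus

$$\mathbb E\big[|h|\ \big|\ z_J,\xi\big]\le C\|V\|_\infty\,\delta^{1-j}(1+|\xi|)^m\,\mathbb 1_{\operatorname{dist}(z_J,\mathcal L)\le C\delta(1+|\xi|)}.$$

The tube has volume at most $C\delta^{j-1}(1+|\xi|)^j$. Jensen's inequality gives

$$\|K^{p,q}\|_2^2+\|f^{p,q}\|^2_{L^2(dz)}\le C\delta^{1-j}\max_{\alpha,\tau}\|V_{\alpha,\tau}\|_\infty^2.\tag{B.1}$$

In particular, frequencies $|\omega|>1/\delta$ contribute at most $C\delta^{3-j}$ to $\|f^{p,q}\|_{-1}^2$.

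*Step 2: low frequencies.* In the coordinates of Appendix A,

$$\hat f^{p,q}(\omega)=\sum_{\alpha,\tau,J}e^{\mathrm i\omega\cdot o_J}\int\Pi\,e^{\mathrm i\delta\omega\cdot\zeta_J}\Big(\int V_{\alpha,\tau}\,\rho_\delta^J\,e^{\mathrm ix\,\omega\cdot\mathbf 1}dx\Big)d\zeta\,d\eta.\tag{B.2}$$

Plancherel's identity in $x$, Minkowski's inequality and domination give $|\hat f^{p,q}(\omega)|\le A(\omega\cdot\mathbf 1)$ for some $A$ with $\|A\|_{L^2(\mathbb R)}\le C$. For $j\ge4$, the low frequencies therefore contribute at most

$$C\int_{u\in\mathbb R^{j-1},\ |u|\le1/\delta}|u|^{-2}du\le C\delta^{3-j}.$$

For $j\le3$, set $\delta=0$ in (B.2). Use $|e^{\mathrm i\delta\omega\cdot\zeta_J}-1|\le\delta|\omega||\zeta|$ and the bound on $\partial_\delta\rho_\delta^J$. By the same argument, the error is at most

$$\delta(1+|\omega|)\,A_1(\omega\cdot\mathbf 1),\qquad\|A_1\|_{L^2(\mathbb R)}\le C\max_{\alpha,\tau}\|V_{\alpha,\tau}\|_\infty.\tag{B.3}$$

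It contributes at most $C\delta^{3-j}$.

The vector $o_J$ depends only on $(p,q,\tau)$. So the value of (B.2) at $\delta=0$ is $\sum_\tau e^{\mathrm i\omega\cdot o_J}\hat u_\tau(\omega\cdot\mathbf 1)$, where, by (3.5),

$$u_\tau(x)=\frac{w_\tau(x)}{\sigma\mu_v^{\otimes j}(x\mathbf 1+o_J)}\sum_\alpha c_\alpha\binom{p_\alpha}p\binom{q_\alpha}q\lambda^{p_\alpha}\beta^{q_\alpha}.$$

The sum equals $\lambda^p\beta^q\,\partial_\lambda^p\partial_\beta^qP/(p!\,q!)$. By (3.2), it is $O(e^3)$ for $1\le j\le3$. This term contributes at most $Ce^6\delta^{1-j}$, which proves (i).

*Step 3: the first bound in (ii).* For $j=1$, write $f^{p,q}=u+f'$, where $u$ is the value at $\delta=0$ with the weights held fixed. We have just shown that $\|u\|_{L^2(dz)}\le Ce^3$.

The remainder $f'$ is linear in the weights. The bound (B.3) holds at all frequencies, so by (3.4) the weights $V-V^0$ contribute at most $C\delta e$ to $\|f'\|_{-1}$.

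For the smooth weights $V^0$, the term $J=\{i\}$ of $f^{p,q}(z)$ is

$$\int\Pi\,\big(V^0\rho_\delta^J\big)\big|_{x=z-o_i-\delta\zeta_i}\,d\zeta\,d\eta.$$

It is even in $\delta$, and its second derivative in $\delta$ is bounded in $L^2(dz)$. It therefore contributes $O(\Delta)$ to $f'$.

*Step 4: the second bound in (ii).* By (B.1), replacing $V$ by $V^0$ costs $O(e)$. The conditional expectation of one kernel, given $z_i=z$ and $\eta_i$, is then

$$\int\Pi\,\big(V^0\tilde\rho_\delta\big)\big|_{x=z-o_i-\delta\zeta_i}\,d\zeta\prod_{i'\ne i}d\eta_{i'},$$

where $\tilde\rho_\delta$ omits both factors belonging to vertex $i$.

On the support of the integrand, $|\zeta|+|\eta|\le C(1+|\eta_i|+|\xi_{-i}|)$, where $\xi_{-i}$ denotes the other innovations. Its $\delta$-derivative is at most $C(1+|\eta|)^Ce^{-|\xi_{-i}|^2/2}$. Setting $\delta=0$ thus changes the integral by at most $C\delta(1+|\eta_i|)^C$, which is $O(\delta)$ in $L^2$.

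At $\delta=0$, (A.2) shows that the integral equals $c_\alpha w^0_\tau(z-o_i)/(\sigma\mu_v(z))$ for a borrower. For a lender of degree $2l$, this expression is multiplied by $(\eta_i/\sigma)^{2l}/\mathsf m_l$.

The borrowers contribute zero in total, since $\sum_\alpha c_\alpha q_\alpha=\partial_\beta P(1,1)=0$. By (3.2), the lenders contribute

$$\frac{g(z)}{\sigma\mu_v(z)}\,\chi(\eta_i/\sigma).$$

Finally, $\eta_i/\sigma-\xi_i=O(\delta)$ in every $L^p$, and $g/\mu_v$ is bounded. This proves (ii). $\square$

## References

[AHPP23] C. Amorino, A. Heidari, V. Pilipauskaitė and M. Podolskij. Parameter estimation of discretely observed interacting particle systems. *Stochastic Process. Appl.* 163, 2023. arXiv:2208.11965.

[CFS15] R. Carmona, J.-P. Fouque and L.-H. Sun. Mean field games and systemic risk. *Commun. Math. Sci.* 13:911–933, 2015.

[CGJ67] H. Chernoff, J. L. Gastwirth and M. V. Johns. Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation. *Ann. Math. Statist.* 38:52–72, 1967.

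[DJ97] S. Delattre and J. Jacod. A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. *Bernoulli* 3:1–28, 1997.

[Flo91] D. Florens-Zmirou. Statistics on crossings of discretized diffusions and local time. *Stochastic Process. Appl.* 39:139–151, 1991.

[GJ14] P. Gonçalves and M. Jara. Nonlinear fluctuations of weakly asymmetric interacting particle systems. *Arch. Ration. Mech. Anal.* 212:597–644, 2014.

[GL95] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79, 1995.

[GM17] E. Gobet and G. Matulewicz. Parameter estimation of Ornstein–Uhlenbeck process generating a stochastic graph. *Stat. Inference Stoch. Process.* 20:211–235, 2017. Numbering refers to hal-01271994.

[GMPW26] D. Garlaschelli, M. Mandjes, F. P. Pijpers and J. Wang. Analysis of a maximum-entropy based estimator for dynamic random graph models. arXiv:2606.32013, 2026.

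[GRR70] A. M. Garsia, E. Rodemich and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.* 20:565–578, 1970.

[IUY09] S. M. Iacus, M. Uchida and N. Yoshida. Parametric estimation for partially hidden diffusion processes sampled at discrete times. *Stochastic Process. Appl.* 119:1580–1600, 2009.

[Kas90] R. A. Kasonga. Maximum likelihood theory for large interacting systems. *SIAM J. Appl. Math.* 50:865–875, 1990.

[KV86] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104:1–19, 1986.

[Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* 49:885–899, 2013.

[MBLT18] P. Mazzarisi, P. Barucca, F. Lillo and D. Tantari. A dynamic network model with persistent links and node-specific latent variables, with an application to the interbank market. arXiv:1801.00185.

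[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[RLTV08] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2:335–421, 2008.

[Ros09] M. Rosenbaum. Integrated volatility and round-off error. *Bernoulli* 15:687–720, 2009.

[Ste56] C. Stein. Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1:187–195, 1956.
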